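# DRIFT OF THE EXTENDED KALMAN FILTER ALONG FLAT SETS OF LEAST SQUARES SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the iterates of the extended Kalman filter, without forgetting, come to rest when the filter cycles through a least squares problem with redundant parameters. Near a flat set of minima satisfying a second-order condition, and for a large initial information matrix, we show that they move along the set by an explicit law in the time $\log k$, where $k$ counts cycles. For scale-invariant models under these conditions, they escape to infinity like $\sqrt{\log k}$, unless the cost of every data block is stationary at the solution. Every trajectory of a vector field that is bounded together with three derivatives is followed by some run on a problem with convex quadratic cost. With analytic data, the set of limit points can be the Lorenz attractor. We also give a two-parameter sinusoid fit on which every run is unbounded, whatever the initialization.

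**Key words.** least squares, Kalman filter, incremental methods, nonisolated minima, limit sets

**AMS subject classifications.** 90C30, 65K10, 93E11

## 1. Introduction.

Let $g=(g_1,\ldots,g_m)$ consist of smooth data blocks $g_i:\Re^n\to\Re^{r_i}$. Our subject is the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x),\qquad f_i(x)=\tfrac12\|g_i(x)\|^2,\qquad x\in\Re^n. \tag{1}$$

Norms are Euclidean or induced, a prime denotes the transpose, and $\nabla g_i$ is the transposed Jacobian of $g_i$.

The extended Kalman filter (EKF) treats this problem one block at a time. From a vector $\psi_0=x^k$ and a positive definite matrix $H_0=H^k$, a cycle computes

$$H_i=H_{i-1}+\nabla g_i(\psi_{i-1})\nabla g_i(\psi_{i-1})',\qquad \psi_i=\psi_{i-1}-H_i^{-1}\nabla f_i(\psi_{i-1}) \tag{2}$$

for $i=1,\ldots,m$, and returns $x^{k+1}=\psi_m$ and $H^{k+1}=H_m$. We use no forgetting factor.

Bertsekas [Ber96] gave a deterministic analysis of this method. Assuming full-rank Jacobians, Lipschitz gradients $\nabla f_i$, and bounded iterates, he proved that all limit points are stationary. His argument shows that every eigenvalue of $H^k$ grows linearly, so that the EKF behaves like a gradient method with stepsize of order $1/k$. Later work added adaptive stepsizes [MYF03] and treated an incremental Newton method for strongly convex sums [GOP15].

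The analogy with gradient methods suggests that the iterates should settle even when the minima are not isolated. For analytic $f$, bounded iterates converge to a single point in descent methods satisfying standard decrease conditions [AMA05]. The same is true of the incremental gradient method, given Lipschitz gradients and suitable diminishing stepsizes [LMQ23]. Counterexamples of the Mexican hat type, including a recent one for AdaGrad [BeL26], rely on nonanalytic costs.

Several effects related to ours are known. Expanding a cycle of gradient steps to second order produces a gradient penalty [SDB21], [Ben23] and order-dependent Lie brackets [Dhe23]. Slow motion of stochastic gradient descent along manifolds of minima is analyzed in [LWA22], and gradient steps increase the norm of scale-invariant parameters [SaK16]. These effects are quadratic in the stepsize, so they are summable for a stepsize of order $1/k$. In filtering, the EKF is known to behave erratically with bearing measurements [Aid79] and to acquire spurious information in unobservable directions [HMR10].

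In this paper we ask what the EKF does with the parameters that the data do not determine. When the minima form a flat set and a second-order condition holds, the filter acquires only a *finite* amount of information along that set. Its stepsize is then of order $1/k$ across the set and of order one along it. The second-order effect of a cycle is the product of these two stepsizes, which is not summable. Our results are as follows.

1. We determine the resulting law of motion (Proposition 1).
2. For scale-invariant models we find the exact rate of escape to infinity, for any ordering of the blocks (Proposition 2).
3. For a class of models with one linear amplitude, each run is asymptotic to a trajectory of a differential equation, and each trajectory of the drift field is attained. The drift field can be any vector field that is bounded together with three derivatives (Propositions 3 and 4).
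4. For models of this class with quadratic cost, the law of motion holds from every initial condition for which the amplitude stays bounded (Proposition 5).

The first three results assume a start near the solution set and a large $H^0$; the fourth does not. We know of no earlier description of this motion of the cyclic EKF. Since our Jacobians are rank deficient, there is no conflict with [Ber96].

## 2. The EKF with redundant parameters.

Write $x=(w,z)\in\Re^p\times\Re^q$. We study solution sets $\{0\}\times Z$, with $Z\subset\Re^q$ closed, along which the data blocks do not change.

ASSUMPTION 1. *On the set $B$ of points within some fixed positive distance of $\{0\}\times Z$, the functions $g_i$ are $C^3$ and are bounded together with their derivatives up to order three. For $(0,z)\in B$ we have $\nabla_zg_i(0,z)=0$ and $\nabla_wf(0,z)=0$. The matrices*

$$A(z)=\nabla_wg(0,z)\nabla_wg(0,z)',\qquad Q(z)=\nabla^2_{ww}f(0,z) \tag{3}$$

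*satisfy, for some $b>0$,*

$$A(z)\succeq bI,\qquad 2Q(z)-A(z)\succeq bI\qquad\forall\,z\in Z. \tag{4}$$

The second inequality says that the true curvature across the solution set exceeds half of the Gauss–Newton curvature. If $g$ is affine in $w$, then $Q=A$ and it follows from the first.

Put $v_i(z)=\nabla_wf_i(0,z)$, and let $\nabla v_i$ be its $q\times p$ gradient matrix. Near the solution set,

$$\begin{gathered}\sum_i v_i=0,\qquad \sum_i\nabla v_i=0,\\ \nabla_zg_i(w,z)=O(\|w\|),\qquad \nabla_zf_i(w,z)=\nabla v_i(z)w+O(\|w\|^2).\end{gathered} \tag{5}$$

For a positive definite $p\times p$ matrix $M$, define the *drift*

$$F(z,M)=\sum_{1\le j<i\le m}\nabla v_i(z)M^{-1}v_j(z). \tag{6}$$

We partition each matrix $H$ of the algorithm according to $(w,z)$:

$$H=\begin{pmatrix}M&N'\\N&L\end{pmatrix},\qquad K=NM^{-1},\qquad P=(L-NM^{-1}N')^{-1}. \tag{7}$$

These matrices carry the same indices as $H$. The matrix $P$ is the lower right block of $H^{-1}$, that is, the filter's covariance for $z$. With $\psi_i=(w_i,z_i)$, block elimination in (2) gives

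$$z_i-z_{i-1}=-P_i\big(\nabla_zf_i(\psi_{i-1})-K_i\nabla_wf_i(\psi_{i-1})\big), \tag{8}$$

$$M_i(w_i-w_{i-1})+N_i'(z_i-z_{i-1})=-\nabla_wf_i(\psi_{i-1}). \tag{9}$$

For fixed $z$, the minimum of $x'Hx$ over $w$ equals $z'P^{-1}z$ and is attained at $w=-K'z$. Using the minimizer for $H_{i-1}$ as a trial point for $H_i$, we obtain

$$P_{i-1}^{-1}\preceq P_i^{-1}\preceq P_{i-1}^{-1}+U_iU_i',\qquad U_i=\nabla_zg_i(\psi_{i-1})-K_{i-1}\nabla_wg_i(\psi_{i-1}). \tag{10}$$

Our local results use initial conditions of the form

$$H^0=\delta\begin{pmatrix}I&0\\0&R\end{pmatrix},\qquad \delta\ge\bar\delta,\qquad R=R',\quad\|R-I\|\le\tfrac12,\qquad \|w^0\|\le\bar r. \tag{11}$$

They include the customary choice $H^0=\delta I$.

## 3. Drift of the EKF.

We begin with an informal calculation. After $k$ cycles, $M$ is of order $k$, and block $j$ displaces $w$ by about $-M^{-1}v_j$. These displacements cancel over a cycle. However, block $i$ is evaluated when only the first $i-1$ of them have occurred. By (5) and (8), this adds about $P\nabla v_iM^{-1}(v_1+\cdots+v_{i-1})$ to $z$, and the total over the cycle is $PF(z,M)$.

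This is of order $1/k$, provided that $P$ does not tend to zero. By (10), that should be the case when $\{w^k\}$ is square summable. With $z$ frozen, the linearized error in $w$ decays like $k^{-a}$, where $a$ is the smallest eigenvalue of $A^{-1}Q$, and (4) says that $a>1/2$. The proof must control the coupling that this calculation ignores.

PROPOSITION 1. *Under Assumption 1, there are positive $\bar\delta,\bar r,\beta$ with the following property. Suppose that (11) holds and that $z^k\in Z$ for all $k$, which is automatic if $Z=\Re^q$. Then $w^k=O(k^{-(1+\beta)/2})$, the matrices $P^k$ decrease to a positive definite limit $P^\infty$, and*

$$z^{k+1}=z^k+\frac1kP^\infty F(z^k,G^k)+O(k^{-1-\beta}),\qquad G^k=\frac1k\sum_{j=0}^{k-1}A(z^j). \tag{12}$$

Up to summable errors, (12) is Euler's method in the time $\log k$ for the system

$$\dot z=P^\infty F(z,G),\qquad \dot G=A(z)-G.$$

Two lemmas about a single cycle lead to the proof. Both use Assumption 1. Symbols without an index refer to the start of the cycle, and a superscript $+$ refers to its end. We set

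$$h=\operatorname{tr}M,\qquad \mu=\|P\|,\qquad \sigma=\|w\|+\frac{1+\|N\|}{h}.$$

The letters $c$ and $C$ denote positive constants that may change from line to line. The relation $a\asymp\hat a$ means $c\hat a\le a\le C\hat a$.

LEMMA 1. *Given $\kappa,\bar\mu>0$, there is $\bar\sigma>0$ such that, if $z\in Z$, $M\succeq\kappa hI$, $\mu\le\bar\mu$, and $\sigma\le\bar\sigma$, then*

$$M^+=M+A(z)+O(\sigma), \tag{13}$$

$$N^+=N+O(\|w\|+1/h+\sigma^2), \tag{14}$$

$$0\preceq(P^+)^{-1}-P^{-1}=O(\sigma^2), \tag{15}$$

$$z^+=z+PF(z,M)+O(\mu\sigma^2), \tag{16}$$

$$M(w^+-w)=-Q(z)w+O(1/h+\sigma^2+\mu\sigma+\mu h\sigma^3). \tag{17}$$

*The constants depend only on the data, $Z$, $\kappa$, and $\bar\mu$. They can be chosen to serve for every ordering of the blocks, with $F$ formed in that ordering.*

*Proof.* Note that $1/h\le\sigma$, $\|N\|\le h\sigma$, and $K=O(\sigma)$. We show by induction on $i$ that

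$$w_i=O(\sigma),\qquad z_i-z=O(\mu\sigma).$$

Suppose that this holds for the indices below $i$. For small $\bar\sigma$, the corresponding points lie in a ball about $(0,z)$ contained in $B$. Then $M\preceq M_i=M+O(1)$, and $N_i=N+O(\sigma)$ by (5). Hence

$$M_i^{-1}=M^{-1}+O(h^{-2}),\qquad K_i=K+O(\sigma/h).$$

Since $P_i\preceq P$, equation (8) gives $z_i-z_{i-1}=O(\mu\sigma)$. Since $\nabla_wf_i(\psi_{i-1})=v_i(z)+O(\sigma)$, equation (9) then gives

$$w_i-w_{i-1}=-M^{-1}v_i(z)+O(\sigma^2). \tag{18}$$

This completes the induction and shows also that $w_i-w=O(1/h+\sigma^2)$.

Equations (13) and (14) now follow from (2) and (5). Equation (15) follows from (10), because $U_i=O(\sigma)$. For the same reason, $P_i=P+O(\mu^2\sigma^2)$.

Next, by (5) and (18),

$$\sum_iK_i\nabla_wf_i(\psi_{i-1})=K\sum_iv_i(z)+O(\sigma^2)=O(\sigma^2),$$

$$\sum_i\nabla_zf_i(\psi_{i-1})=\sum_i\nabla v_i(z)(w_{i-1}-w)+O(\sigma^2)=-F(z,M)+O(\sigma^2).$$

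Summing (8) therefore gives (16).

Finally, in (9) replace $M_i,N_i$ by $M,N$, and evaluate the right side at $x$. The error is $O(1/h+\sigma^2+\mu\sigma)$. Summation gives

$$M(w^+-w)=-\nabla_wf(x)-N'(z^+-z)+O(1/h+\sigma^2+\mu\sigma).$$

Here $\nabla_wf(x)=Q(z)w+O(\sigma^2)$, and $N'(z^+-z)=O(\mu\sigma+\mu h\sigma^3)$ by (16). This proves (17). There are finitely many orderings, so the last assertion also holds. □

The quadratic form $w'Mw$ is a standard tool in recursive least squares (see, e.g., [LaW82]). We add two terms to it, one for the cross information $N$ and one for the oscillation within a cycle:

$$V=w'Mw+\frac{\theta\|N\|^2+\Lambda}{h}. \tag{19}$$

Call a state $(x,H)$ *admissible* if

$$z\in Z,\qquad M\succeq\kappa hI,\qquad \mu\le\epsilon,\qquad V\le\epsilon h,\qquad \mu V\le\epsilon. \tag{20}$$

LEMMA 2. *There are positive constants $\kappa\le1/p$, $\theta$, $\Lambda$, $\gamma$, $\epsilon$, independent of the ordering, such that every cycle from an admissible state satisfies (13)–(17) and*

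$$V\asymp h\sigma^2,\qquad h^+-h\asymp1,\qquad M^+\succeq\kappa h^+I,\qquad V^+\le V-\gamma\sigma^2. \tag{21}$$

*In particular, the new state is admissible if $z^+\in Z$.*

*Proof.* Let $\bar a=\sup_Z\|A\|$, and take $\kappa=b/(p(2\bar a+b))$ and $\bar\mu=1$ in Lemma 1. For now assume only that $z\in Z$, that $M\succeq\kappa hI$, and that

$$\omega=\sigma+\mu+\mu h\sigma^2$$

is small. By (13), the eigenvalues of $M^+-M$ lie in $[b/2,\bar a+b/2]$. This gives the second and third relations in (21). The first holds for any fixed positive $\theta$ and $\Lambda$.

By (17), $M(w^+-w)=-Qw+O(1/h+\omega\sigma)$, so $w^+-w=O(\sigma^2)$. Together with (13) and (4), this yields

$$\begin{aligned}(w^+)'M^+w^+-w'Mw&=-w'(2Q-A)w+O(\|w\|/h+\omega\sigma^2)\\&\le-\frac b2\|w\|^2+\frac{C}{h^2}+C\omega\sigma^2.\end{aligned}$$

Since $h\ge1/\sigma$ is large,

$$\frac1{h^+}\le\frac1{h+b/4}\le\frac1h-\frac b{8h^2}.$$

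Using $h^+\ge(h+b/4)+b/4$, the Cauchy–Schwarz inequality, and (14), we find

$$\begin{aligned}\frac{\|N^+\|^2}{h^+}&\le\frac{\|N\|^2}{h+b/4}+\frac{\|N^+-N\|^2}{b/4}\\&\le\frac{\|N\|^2}{h}-\frac{b\|N\|^2}{8h^2}+C\Big(\|w\|^2+\frac1{h^2}+\omega\sigma^2\Big).\end{aligned}$$

The constant $C$ does not depend on $\theta$ or $\Lambda$. Choose $\theta$ with $\theta C\le b/4$, and then $\Lambda$ with $\Lambda b/8\ge C+\theta C+1$. Combining the three estimates gives

$$V^+-V\le-2\gamma\sigma^2+(1+\theta)C\omega\sigma^2$$

for some $\gamma>0$. The last relation in (21) follows when $\omega$ is small enough.

For an admissible state, $\sigma^2=O(V/h)=O(\epsilon)$ and $\mu h\sigma^2=O(\mu V)=O(\epsilon)$. Thus a small $\epsilon$ makes $\omega$ as small as required. The last three conditions in (20) persist, because $\mu$ and $V$ do not increase and $h$ does not decrease. □

*Proof of Proposition 1.* Let $h_k,\mu_k,\sigma_k,V_k$ be the values at $(x^k,H^k)$. Under (11),

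$$h_0=p\delta,\qquad \mu_0\le2/\delta,\qquad V_0=\delta\|w^0\|^2+\Lambda/(p\delta).$$

The initial state is therefore admissible if $\bar r$ is small and $\bar\delta\ge1$ is large. By Lemma 2, all states are admissible, $h_k\asymp\delta+k$, and $\sum_{j\ge k}\sigma_j^2\le V_k/\gamma$. By (15), the matrices $(P^k)^{-1}$ increase to a finite limit. Moreover,

$$V_k-V_{k+1}\ge\frac{cV_k}{h_k},\qquad \|(P^\infty)^{-1}-(P^k)^{-1}\|\le CV_k, \tag{22}$$

with constants independent of the initial condition.

The first inequality gives $V_k=O(k^{-\beta})$ for some $\beta\in(0,1/2]$. Hence $\sigma_k^2=O(k^{-1-\beta})$, which bounds $w^k$, and $P^k-P^\infty=O(k^{-\beta})$. Summing (13) gives $M^k=kG^k+O(k^{1/2})$, so

$$F(z^k,M^k)=k^{-1}F(z^k,G^k)+O(k^{-3/2}).$$

Substitution in (16) proves (12). □

If $m=1$, or if the residuals vanish on the solution set, then all $v_i$ are zero and (12) shows that $\{x^k\}$ converges. In the setting of Proposition 1, persistent motion thus requires both incremental processing and nonzero residuals.

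Flat solution sets occur whenever a model is invariant under scaling, as with normalized weights or homogeneous coordinates. The minima then form rays. After a rotation, which preserves $H^0=\delta I$, we may assume that $q=1$ and that the ray passes through $x^*=(0,1)$. Assumption 1 fails on the whole ray, but a rescaling argument gives the full asymptotics.

PROPOSITION 2. *Let the $g_i$ be $C^3$ on an open cone containing $x^*=(0,1)$, with $g_i(tx)=g_i(x)$ for $t>0$. Write $A,Q,v_i$ for the values at $z=1$. Assume that $\nabla f(x^*)=0$, that $A$ and $2Q-A$ are positive definite, and that*

$$\Gamma=\sum_{i=1}^m v_i'A^{-1}v_i>0.$$

*Let $x^0$ be sufficiently close to $x^*$, and let $H^0=\delta I$ with $\delta$ sufficiently large. Then $P^k\to P^\infty>0$ and*

$$\frac{x^k}{\|x^k\|}\to x^*,\qquad \frac{\|x^k\|^2}{\log k}\to\Gamma P^\infty.$$

*This remains true if the blocks are reordered arbitrarily in each cycle.*

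*Proof.* By invariance, $A(z)=A/z^2$, $Q(z)=Q/z^2$, and $v_i(z)=v_i/z$. Thus Assumption 1 holds with $Z=[1/2,1]$. Since $\sum_iv_i=0$, for every ordering we have

$$F(z,M)=-\frac1{z^3}\sum_{j<i}v_i'M^{-1}v_j=\frac1{2z^3}\sum_iv_i'M^{-1}v_i.$$

The iteration (2) commutes with the scaling $(x,H)\mapsto(x/\rho,\rho^2H)$. We apply the lemmas to the state $(x^k,H^k)$ scaled by $\rho_k=\max_{j\le k}z^j$. Let $\tilde\sigma_k$ be the value of $\sigma$ at this scaled state. Its value of $V$ is $\rho_k^2W_k$, where

$$W_k=\frac{(w^k)'M^kw^k}{\rho_k^2}+\frac{\theta\|N^k\|^2}{h_k}+\frac{\Lambda}{\rho_k^4h_k}.$$

The scaled state is admissible exactly when

$$z^k\ge\rho_k/2,\quad M^k\succeq\kappa h_kI,\quad P^k\le\epsilon\rho_k^2,\quad W_k\le\epsilon h_k,\quad P^kW_k\le\epsilon. \tag{23}$$

Our choice of initial condition ensures (23) for $k=0$ and makes $P^0W_0$ as small as we wish.

Suppose that (23) holds up to $k$. The expression for $W$ decreases when $\rho$ increases, so Lemma 2 gives

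$$e_k:=W_k-W_{k+1}\ge\gamma\tilde\sigma_k^2/\rho_k^2.$$

It also gives the last four conditions of (23) at $k+1$. In the original variables, (13), (15), and (16) become

$$M^{k+1}=M^k+\frac{A+O(\tilde\sigma_k)}{(z^k)^2},\qquad 0\le\frac1{P^{k+1}}-\frac1{P^k}\le Ce_k, \tag{24}$$

$$z^{k+1}=z^k+\frac{P^k}{2(z^k)^3}\sum_iv_i'(M^k)^{-1}v_i+O(\rho_kP^ke_k). \tag{25}$$

Sum (25) from an index at which the maximum $\rho_{k+1}$ is attained. The drift terms are positive, so

$$z^{k+1}\ge\rho_{k+1}(1-CP^0W_0)\ge\rho_{k+1}/2.$$

Hence (23) holds for all $k$. Therefore $\sum_ke_k\le W_0$, and $P^\infty>0$ by (24).

From here on, constants may depend on the run. Put $Y_k=(z^k)^2$ and $\tau_k=1+\sum_{j<k}1/Y_j$. Since $z^k\ge z^0/2$, the increments of $\tau_k$ are bounded, and (21) gives $h_k\asymp\tau_k$. By (16) for the scaled state, $z^{k+1}-z^k=O(\tilde\sigma_k/\rho_k)$, whose square is $O(e_k)$. Squaring (25) therefore gives

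$$Y_{k+1}-Y_k=(\tau_{k+1}-\tau_k)\,P^k\sum_iv_i'(M^k)^{-1}v_i+O(e_kY_k). \tag{26}$$

In particular, $Y_{k+1}\le(1+Ce_k)Y_k+C(\tau_{k+1}-\tau_k)/\tau_k$. It follows that $Y_k=O(1+\log\tau_k)=O(\log k)$. Hence $ck/\log k\le\tau_k\le Ck$ for large $k$, and $\log\tau_k/\log k\to1$.

Now $\tilde\sigma_k^2=O(W_k/h_k)\to0$. Thus $w^k/z^k\to0$, and $M^k/\tau_k\to A$ by (24). The main terms of (26) sum to $(\Gamma P^\infty+o(1))\log\tau_k$. The errors sum to $O(\sum_{j<k}e_j\log(j+2))$, which is $o(\log k)$ because $\sum_je_j<\infty$. □

*Example 1.* An observer at the origin measures bearings $\vartheta_1,\ldots,\vartheta_m$ of a fixed target, with the axes chosen so that their mean is zero. Take $g_i(w,z)=\arctan(w/z)-\vartheta_i$. Then $A=Q=m$, and $\Gamma=m^{-1}\sum_i\vartheta_i^2$ is the sample variance. If the measurements are not all equal, then under the initialization of Proposition 2 the estimated bearing converges to their mean, while the estimated range grows like $(\Gamma P^\infty\log k)^{1/2}$.

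## 4. Limit sets of the EKF.

To see which motions are possible, it is enough to take $p=1$ and scalar blocks

$$g_i(w,z)=1+w\,v_i(z),\qquad \sum_iv_i=0,\qquad \inf_z\sum_iv_i(z)^2>0. \tag{27}$$

When referring to (27), we assume that the $v_i$ are $C^3$ on $\Re^q$ and bounded together with their derivatives up to order three. Then $Q=A=\sum_iv_i^2$, Assumption 1 holds with $Z=\Re^q$, and

$$f(w,z)=\frac m2+\frac12A(z)w^2.$$

The global minima are the points with $w=0$. The drift is $F(z,M)=F(z)/M$, where

$$F=\sum_{j<i}v_j\nabla v_i=\frac12\sum_{j<i}(v_j\nabla v_i-v_i\nabla v_j)-\frac14\nabla A. \tag{28}$$

The second equality uses $\sum_iv_i=0$.

We first strengthen Proposition 1 by matching a whole run with one trajectory. Part (a) below uses the asymptotic phase argument familiar from stochastic approximation [Ben99].

PROPOSITION 3. *For data of the form (27), there are positive $\bar\delta,\bar r,C$ such that the following hold.*

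(a) *Consider a run satisfying (11), and put $S=(\delta P^\infty)^{-1}$ and $t_k=\sum_{j<k}1/(\delta M^j)$. There is a solution of $\dot\xi=S^{-1}F(\xi)$ such that $z^k-\xi(t_k)\to0$ and*

$$\|S-R\|+\sup_k\|z^k-\xi(t_k)\|\le C\big(|w^0|^2+\delta^{-2}\big). \tag{29}$$

(b) *For each $\delta\ge\bar\delta$, every solution of $\dot\xi=F(\xi)$ arises in this way from a run with $w^0=0$ and $S=I$.*

*Proof.* All constants are uniform over (11). Note that $h_k=M^k\asymp\delta+k$ and $V_0/\delta=|w^0|^2+\Lambda/\delta^2$.

(a) We have $S^{-1}\preceq\delta P^k\preceq2I$. Thus (22) gives

$$\|S-R\|\le CV_0/\delta,\qquad \|\delta P^k-S^{-1}\|\le CV_k/\delta.$$

Let $\Phi_t$ be the flow of $S^{-1}F$, and let $\ell$ be a Lipschitz constant for this field that is valid for all runs. Put $\Delta_k=t_{k+1}-t_k\le1$. The error in (16) is $O(V_k/(\delta h_k))=O(\Delta_kV_k)$. Also $\Delta_k=O(V_k)$, because $V_k\ge\Lambda/h_k$. Consequently,

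$$z^{k+1}=\Phi_{\Delta_k}(z^k)+O(\Delta_kV_k).$$

By (22), $V_k-V_{k+1}\ge c\delta\Delta_kV_k$, so $V_k\le V_0e^{-c\delta t_k}$. Enlarge $\bar\delta$ so that $c\bar\delta\ge3\ell$. Then $e^{\ell t_k}\le(V_0/V_k)^{1/3}$. The points $\zeta_k=\Phi_{-t_k}(z^k)$ therefore satisfy

$$\|\zeta_{k+1}-\zeta_k\|\le Ce^{\ell t_k}\Delta_kV_k\le\frac C\delta V_0^{1/3}\,\frac{V_k-V_{k+1}}{V_k^{1/3}}.$$

Comparison with $\int_0^{V_k}u^{-1/3}du$ shows that they have a limit $\zeta$, with $\|\zeta_k-\zeta\|\le C\delta^{-1}V_0^{1/3}V_k^{2/3}$. For $\xi(t)=\Phi_t(\zeta)$ we obtain

$$\|z^k-\xi(t_k)\|\le e^{\ell t_k}\|\zeta_k-\zeta\|\le C\,\frac{V_0}{\delta}\Big(\frac{V_k}{V_0}\Big)^{1/3}.$$

This proves (a).

(b) Fix $\delta$, set $w^0=0$, and let $\xi_0$ be the initial point of the given solution. Consider the compact convex set

$$\mathcal D=\{(z^0,R):\ \|z^0-\xi_0\|\le\tfrac12,\ R=R',\ \|R-I\|\le\tfrac12\}.$$

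Each pair $(x^k,H^k)$ depends continuously on $(z^0,R)$, and $V_k\to0$ uniformly on $\mathcal D$. Hence $S$ is continuous on $\mathcal D$. So is each $\zeta_k$, and so is their uniform limit $\zeta$. For large $\bar\delta$, inequality (29) shows that

$$(z^0,R)\mapsto(\xi_0+z^0-\zeta,\ I+R-S)$$

maps $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point, at which $\zeta=\xi_0$ and $S=I$. □

The next proposition shows that the cost function places no restriction on the field $F$.

PROPOSITION 4. *Let $X$ be a $C^3$ vector field on $\Re^q$, bounded together with its derivatives up to order three. There are $m=6q+2$ blocks of the form (27), real analytic if $X$ is, and a constant $\alpha>0$ such that*

$$F=X,\qquad f(w,z)=\frac m2+\frac\alpha2w^2.$$

*For every solution of $\dot\xi=X(\xi)$ and every sufficiently large $\delta$, some initial condition (11) produces a run with*

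$$w^k\to0,\qquad z^k-\xi(t_k)\to0,\qquad t_k=\frac{\log k}{\alpha\delta}+O(1).$$

*The limit points of this run are exactly the points $(0,z)$ with $z$ in the $\omega$-limit set of $\xi$.*

*Proof.* Let $y_1,\ldots,y_q$ be the coordinates of $z$. Consider the $2q$ pairs of functions

$$(\phi,\chi)=(X_l\cos y_l,\ \sin y_l),\qquad(\phi,\chi)=(-X_l\sin y_l,\ \cos y_l),\qquad l=1,\ldots,q.$$

Summing over all pairs, we have $\sum\phi\nabla\chi=X$ and $\sum\phi\chi=0$. Choose $\alpha$ with $\alpha/2\ge1+\sup\sum(\phi+\chi)^2$, and put

$$s=\Big(\alpha/2-\sum(\phi+\chi)^2\Big)^{1/2}.$$

Let $v_1,\ldots,v_m$ list the triples $(\phi,\chi,-\phi-\chi)$, one after another, followed by $(s,-s)$. These functions have the required regularity.

Each group sums to zero, so the groups contribute additively to $F=\sum_{j<i}v_j\nabla v_i$. A triple contributes $\phi\nabla\chi-\frac12\nabla(\phi+\chi)^2$. The final pair contributes $-\frac12\nabla s^2=\frac12\sum\nabla(\phi+\chi)^2$. Hence $F=X$. Furthermore,

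$$A=\sum\big(\phi^2+\chi^2+(\phi+\chi)^2\big)+2s^2=\alpha-2\sum\phi\chi=\alpha.$$

Now apply Propositions 1 and 3(b). The formula for $t_k$ follows from $M^k=\alpha k+O(k^{1/2})$. The last assertion holds because $t_k\to\infty$, $t_{k+1}-t_k\to0$, and $X$ is bounded. □

Any polynomial vector field satisfies the hypotheses after multiplication by $e^{-\|z\|^2}$, which does not change the limit sets of bounded trajectories. Tucker [Tuc02] proved that the Lorenz system with the classical parameters has a strange attractor containing a dense forward orbit. Thus there are twenty analytic scalar blocks in four unknowns, with a convex quadratic cost, for which the limit points of an EKF run form the Lorenz attractor.

Proposition 4 selects a special initial condition. In the next example, convergence fails for polynomial data, $H^0=\delta I$, and an open set of starting points.

*Example 2.* Let $z=(y_1,y_2)$ and $s=\frac32-\|z\|^2$. Process the six blocks

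$$1+wy_1,\quad 1+wy_2,\quad 1-wy_1,\quad 1-wy_2,\quad 1+ws,\quad 1-ws$$

in this order. Then $A=2\|z\|^2+2s^2>0$, and (28) gives

$$F(z)=(-y_2,y_1)+2(1-\|z\|^2)z.$$

To apply Proposition 3, compose the $v_i$ with a smooth compactly supported map that equals the identity on $\|z\|\le3$.

Let $H^0=\delta I$ with $\delta$ large, let $|w^0|$ be small, and let $3/4<\|z^0\|<3/2$. By (29), $S$ is close to $I$ and $\xi(0)$ lies in the annulus $1/2\le\|z\|\le2$. Since $z'F=2\|z\|^2(1-\|z\|^2)$, the field $S^{-1}F$ points into this annulus on both boundary circles. It has no zero in the annulus. By the Poincaré–Bendixson theorem, the limit set of $\xi$ is a periodic orbit.

By (29) and the bound $z_i-z=O(\mu\sigma)$, all intermediate iterates stay in $\|z\|<3$. The run is therefore also a run for the original polynomial data. It is bounded, its cost tends to the global minimum, and its limit points form a closed curve.

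The ordering matters here. For any data (27), the symmetric cycle $1,\ldots,m,m,\ldots,1$ cancels the antisymmetric part of (28) and has drift $-\frac12\nabla A$. After a linear change of variables, the equation in Proposition 3(a) is then a gradient flow. Bounded trajectories of analytic gradient flows converge, by Łojasiewicz's theorem (see [AMA05]). Hence, for analytic data (27) and the symmetric cycle, every bounded run covered by Proposition 3 converges.

We finally show that, when the cost is quadratic, the drift does not depend on a large $H^0$ or a good starting point.

PROPOSITION 5. *Let the data have the form (27), with $A$ equal to a constant $\alpha$. Let $x^0$ be any vector and $H^0$ any positive definite matrix. If $\{w^k\}$ is bounded, then $w^k\to0$, the matrices $P^k$ have a positive definite limit, and*

$$z^{k+1}=z^k+\frac{1}{\alpha k}P^kF(z^k)+\varepsilon^k,\qquad\sum_{k\ge1}\|\varepsilon^k\|<\infty. \tag{30}$$

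*In particular, if $F$ has no zero, then $\{x^k\}$ does not converge for any initial condition.*

*Proof.* Constants may depend on the run. In the cycle starting at $x=x^k$, put

$$d_i=\nabla g_i(\psi_{i-1}),\qquad \eta=\eta_k=\sum_i\|H_i^{-1}d_i\|.$$

The Sherman–Morrison formula gives

$$H_{i-1}^{-1}-H_i^{-1}=(1+d_i'H_{i-1}^{-1}d_i)\,H_i^{-1}d_id_i'H_i^{-1}.$$

Taking traces and summing, we get $\sum_k\eta_k^2<\infty$. Since $\|\psi_i-\psi_{i-1}\|\le C\eta(1+|w_{i-1}|)$, all intermediate values $w_i$ are bounded, and so are the $d_i$. Hence

$$\psi_i-x=O(\eta),\qquad H_i^{-1}-(H^+)^{-1}=O(\eta^2).$$

From $\sum_iv_i^2=\alpha$ and $\sum_iv_i\nabla v_i=0$ we obtain

$$M^+=M+\alpha+O(\eta),\qquad N^+=N+O(\eta). \tag{31}$$

In particular, $M^k=\alpha k+O(k^{1/2})$. Put $s=s_k=|w^k|+\|N^k\|/k$. Then $K_i=O(s+\eta/k)$, and (9) gives $w_i-w=O(1/k+s\eta)$.

Summing the equations $H_i(\psi_i-\psi_{i-1})=-\nabla f_i(\psi_{i-1})$ yields

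$$H^+(x^+-x)=-\nabla f(x)-E,$$

where

$$E=\sum_i\big(\nabla f_i(\psi_{i-1})-\nabla f_i(x)-d_id_i'(\psi_{i-1}-x)\big).$$

The $w$-component of $E$ is $O(\eta)$. Its $z$-component is $O(1/k+s\eta)$, because $\nabla_zg_i=w\nabla v_i$ and $\nabla_zf_i=(1+wv_i)w\nabla v_i$ both contain the factor $w$.

Let $u=(u_w,u_z)$ be the first column of $(H^+)^{-1}$. The first unit vector equals $\alpha^{-1}\sum_iv_i(z)\nabla g_i(x)$, and $\nabla g_i(x)=d_i+O(\eta)$. Therefore $u=O(\eta)$. Block inversion gives $u_z=-P^+K^+$ and $u_w=1/M^+-(K^+)'u_z$, so that

$$1/M^+\le u_w\le C(1/k+s\eta).$$

Since $\nabla f(x)=(\alpha w,0)$, it follows that

$$w^+=(1-\alpha u_w)w-u'E=(1-\alpha u_w)w+O(\eta/k+s\eta^2).$$

For large $k$ we have $3/(4k)\le\alpha u_w\le1$. Combining this with (31), we obtain

$$s_{k+1}\le\Big(1-\frac3{4k}+C\eta_k^2\Big)s_k+\frac{C\eta_k}{k}.$$

Square this inequality, multiply by $k+1$, and bound the cross term by $s_k^2/4+C\eta_k^2$. The result is

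$$(k+1)s_{k+1}^2\le\big(1+C\eta_k^2+Ck^{-2}\big)ks_k^2-\tfrac14s_k^2+C\eta_k^2.$$

Thus $\{ks_k^2\}$ is bounded, and summation gives $\sum_ks_k^2<\infty$.

Since $\sigma_k=O(s_k+1/k)$, we have $\sum_k\sigma_k^2<\infty$. Lemma 1, with $\kappa=1$ and $\bar\mu=\|P^0\|$, applies for all large $k$. By (15), $P^\infty$ is positive definite. Equation (30) follows from (16) and $1/M^k=1/(\alpha k)+O(k^{-3/2})$.

If $\{x^k\}$ converges and $z^k\to\bar z$, then (30) and the divergence of $\sum_k1/k$ force $P^\infty F(\bar z)=0$. This proves the last assertion. □

*Example 3.* Fit a sinusoid of amplitude $w$ and phase $z$ to a constant signal sampled at $m\ge3$ equally spaced points:

$$g_i(w,z)=1-w\cos(z-2\pi i/m).$$

Here $\alpha=m/2$, and (28) gives the constant drift

$$F=\frac12\sum_{j<i}\sin\frac{2\pi(i-j)}m=\frac m4\cot\frac\pi m.$$

By Proposition 5, either $\{w^k\}$ is unbounded or

$$\frac{z^k}{\log k}\to\frac{P^\infty}{2}\cot\frac\pi m>0.$$

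The cost is $m/2+mw^2/4$, yet the iterates are unbounded for every $x^0$ and every positive definite $H^0$. Once the rank assumption of [Ber96] is dropped, its boundedness assumption can therefore fail for all runs.

## 5. Conclusions.

Under the conditions studied here, the EKF keeps a positive gain along a flat set of solutions. This gain converts the oscillation within each cycle into motion on the time scale $\log k$. The motion carries scale-invariant estimates to infinity, and it can be periodic or chaotic even when the data are analytic and the cost is a convex quadratic. The comparison with a gradient method of stepsize $1/k$ therefore does not extend to the iterates of problems with redundant parameters. We have not treated curved solution sets, forgetting factors, or minima at which (4) fails.
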